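# A Simpler Proof of Faster Rates for Training Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a max-margin Markov network (M³N) means minimizing a non-smooth convex function with exponentially many pieces. Zhang, Saha and Vishwanathan showed that an excessive gap method with Bregman projections brings the duality gap below $\epsilon$ in $O(1/\sqrt\epsilon)$ iterations. Their proof follows the usual pattern for accelerated methods: it establishes that the dual objective is smooth, and then cancels the error in a descent lemma against a Bregman remainder. We prove the same theorem, for the same algorithm and with the same constant, by a different route. The step size rule makes one auxiliary function jointly convex in the primal and dual variables. The rest is Jensen's inequality and the fact that a stationary point of a convex function is a minimizer. For M³Ns the argument does not need Pinsker's inequality either.

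## 1 Introduction

In structured prediction a label is a composite object, such as a sequence or a parse tree, and the label space $\mathcal Y$ is too large to enumerate. An M³N [1] learns a linear model from $n$ examples by minimizing

$$
J(w)=\frac\lambda2\|w\|_2^2+\frac1n\sum_{i=1}^n\max_{y\in\mathcal Y}\big\{\ell^i_y-\langle\psi^i_y,w\rangle\big\}. \tag{1}
$$

Here $\ell^i_y$ is the loss of label $y$ on example $i$, and $\psi^i_y$ is the feature vector of the correct label minus that of $y$.

Bundle methods [2] and exponentiated gradient [3] solve (1) to accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. Zhang, Saha and Vishwanathan [4] (see also [5]) improved this to $O(1/\sqrt\epsilon)$ by bringing Bregman projections into the strongly convex case of Nesterov's excessive gap technique [6]. Their main theorem covers a general class of saddle point problems. Its proof takes about thirty displayed steps and uses the ingredients in Table 1.

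| Ingredient | Proof in [4] | Proof given here |
|---|---|---|
| The conjugate of a strongly convex function is smooth | quoted | not used |
| Lipschitz constant of the dual gradient | quoted | not used |
| Descent lemma for the dual | used twice | not used |
| Tangent bound on the dual [6, Lemma 7.2] | proved, used twice | not used |
| Three-point estimate with a Bregman remainder | derived | not used |
| Separate analysis of the initialization | needed | not needed |
| Joint convexity (Lemma 8) | not used | one completed square |

*Table 1: Ingredients of the two proofs.*

Much work has gone into simplifying acceleration. The excessive gap technique has developed into smoothed gap reduction [7, 8]. There are unified treatments of accelerated proximal methods [9, 10], and analyses through approximate duality gaps [11], no-regret dynamics [12], perturbed Fenchel duality [13] and primal-dual averaging [14]. These concern related iterations, and for M³Ns the method of [4] reduces to one of them, accelerated dual averaging (Section 4). To our knowledge they all keep the central calculation of [4, 6], in which an error term due to smoothness is balanced against a remainder due to the prox-function.

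The proof in this paper has no such terms to track. First, all the constants of the problem enter in one place, a check that a single function is convex. Second, the induction step is a chain of two inequalities, neither of which contains a norm. Finally, the initialization is an ordinary step of that induction.

Several ideas are borrowed. The invariant is Nesterov's [6], and dividing it by the smoothing parameter is standard for estimate sequences. Doikov and Nesterov [15] explain acceleration by composing the objective with a contraction and adding a Bregman divergence. Reading a step size condition as joint convexity in the presence of a bilinear term is familiar from primal-dual splitting; see [16] and [17, Section 5.1.1]. Replacing a Lipschitz condition by a convexity condition is the idea of relative smoothness [18, 19]. Our contribution is to combine these so that the invariant follows from stationarity.

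Section 2 states the algorithm and the theorems. Section 3 specializes them to M³Ns, Section 4 treats the cost per iteration, and Section 5 compares the two proofs. Appendix A contains the proof of the invariant.

## 2 Excessive Gap Technique via Joint Convexity

We need three elementary notions. All spaces are finite dimensional and carry arbitrary norms.

**Definition 1.** A function $\varphi$ on an interval has *curvature at least* $c\in\mathbb R$ if $\varphi(s)-\frac c2s^2$ is convex. A function $h$ on a convex set is *$\rho$-strongly convex* if, on every segment, $s\mapsto h(x+sp)$ has curvature at least $\rho\|p\|^2$.

Curvature bounds add when functions are added. This is the standard notion of strong convexity, and for Euclidean norms it agrees with the definition printed in [4]. For other norms it is the notion that the proof and the entropy example of [4] use.

**Definition 2.** A differentiable function $g$ is *$L_g$-smooth* if $\|\nabla g(x)-\nabla g(x')\|_*\le L_g\|x-x'\|$ for all $x,x'$ in its domain.

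In that case $s\mapsto-g(x+sq)$ has an $L_g\|q\|^2$-Lipschitz derivative, and hence curvature at least $-L_g\|q\|^2$.

**Definition 3.** Let $h$ be convex on a convex set $C$. A point $x\in C$ is *stationary* if the one-sided derivative of $h$ at $x$ toward every point of $C$ is nonnegative.

Difference quotients of a convex function are monotone, so the stationary points are exactly the minimizers.

The setting is that of [4]. Let $Q_1$ be closed and convex, $Q_2$ compact and convex, and $A$ a linear map. Let $f:Q_1\to\mathbb R$ be lower semicontinuous and $\rho$-strongly convex with $\rho>0$. It need not be differentiable. Let $g:Q_2\to\mathbb R$ be convex and $L_g$-smooth. The prox-function $d:Q_2\to\mathbb R$ is differentiable and $\sigma$-strongly convex with $\sigma>0$. It has minimum $d(\alpha_0)=0$ and maximum $\bar d$. Put

$$
\|A\|=\max_{\|p\|=\|q\|=1}\langle Ap,q\rangle,\qquad L=\frac{\|A\|^2}{\rho}+L_g .
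$$

We assume $L>0$, since the algorithm divides by it.

The function

$$
\Lambda(w,\alpha)=f(w)+\langle Aw,\alpha\rangle-g(\alpha)
$$

is convex in $w$ and concave in $\alpha$. The primal, smoothed primal and dual objectives are

$$
J(w)=\max_{\alpha\in Q_2}\Lambda(w,\alpha),\qquad
J_\mu(w)=\max_{\alpha\in Q_2}\{\Lambda(w,\alpha)-\mu d(\alpha)\},\qquad
D(\alpha)=\min_{w\in Q_1}\Lambda(w,\alpha).
$$

For $\mu>0$, let $\alpha_\mu(w)$ be the unique maximizer defining $J_\mu(w)$. Let $w(\alpha)$ be the unique minimizer defining $D(\alpha)$, and set

$$
G(\alpha)=Aw(\alpha)-\nabla g(\alpha). \tag{2}
$$

Thus $G(\alpha)$ is the gradient of $\Lambda(w(\alpha),\cdot)$ at $\alpha$. It is the vector written $\nabla D(\alpha)$ in [4]. Indeed, on the whole space $u\mapsto\min_w\{f(w)+\langle Aw,u\rangle\}$ lies below an affine function of slope $Aw(\alpha)$ and meets it at $\alpha$, so it can have no other gradient there. Our proof uses only formula (2).

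The Bregman divergence and projection are

$$
\Delta(u,\beta)=d(u)-d(\beta)-\langle\nabla d(\beta),u-\beta\rangle,\qquad
V(\beta,\gamma)=\operatorname*{argmin}_{u\in Q_2}\{\Delta(u,\beta)+\langle\gamma,u\rangle\}.
$$

> **Algorithm 1** (excessive gap minimization [4]).
>
> Initialize $\mu_1=L/\sigma$, $\;w_1=w(\alpha_0)$, $\;\alpha_1=V\big(\alpha_0,-G(\alpha_0)/\mu_1\big)$. For $k=1,2,\dots$ compute:
>
> 1. $\tau_k=\frac2{k+3}$, $\quad\mu_{k+1}=(1-\tau_k)\mu_k$, $\quad\beta_k=\alpha_{\mu_k}(w_k)$.
> 2. $\hat\alpha_k=(1-\tau_k)\alpha_k+\tau_k\beta_k$, $\quad\hat w_k=w(\hat\alpha_k)$.
> 3. $\tilde\alpha_k=V\big(\beta_k,-\tau_kG(\hat\alpha_k)/\mu_{k+1}\big)$.
> 4. $w_{k+1}=(1-\tau_k)w_k+\tau_k\hat w_k$, $\quad\alpha_{k+1}=(1-\tau_k)\alpha_k+\tau_k\tilde\alpha_k$.

Since $\mu_{k+1}/\mu_k=(k+1)/(k+3)$, for all $k\ge1$ we have

$$
\mu_k=\frac{6\mu_1}{(k+1)(k+2)},\qquad\text{and so}\qquad \mu_{k+1}\ge\tau_k^2\mu_1. \tag{3}
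$$

The following is the main theorem of [4].

**Theorem 4 (Duality gap).** For every $k\ge1$, the iterates of Algorithm 1 obey

$$
J(w_k)-D(\alpha_k)\le\frac{6\bar d}{\sigma(k+1)(k+2)}\left(\frac{\|A\|^2}{\rho}+L_g\right).
$$

The right side equals $\mu_k\bar d$, and $J\le J_{\mu_k}+\mu_k\bar d$ because $d\le\bar d$. Theorem 4 is therefore a consequence of the next statement.

**Theorem 5 (Excessive gap).** For every $k\ge1$, $\;J_{\mu_k}(w_k)\le D(\alpha_k)$.

The proof is in Appendix A. The sharper bound of [4] for the dual gap also follows.

**Corollary 6 (Dual gap).** If $\alpha^*$ maximizes $D$ over $Q_2$, then for every $k\ge1$,

$$
D(\alpha^*)-D(\alpha_k)\le\frac{6L\,d(\alpha^*)}{\sigma(k+1)(k+2)}.
$$

*Proof.* $D(\alpha^*)\le\Lambda(w_k,\alpha^*)\le J_{\mu_k}(w_k)+\mu_kd(\alpha^*)\le D(\alpha_k)+\mu_kd(\alpha^*)$. ∎

## 3 Training Max-Margin Markov Networks

To obtain (1), let $Q_1$ be the whole feature space and take

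$$
Q_2=\Big\{\alpha\ge0:\ \sum_y\alpha^i_y=\tfrac1n\ \text{ for all } i\Big\},\qquad
\Lambda(w,\alpha)=\frac\lambda2\|w\|_2^2+\sum_{i,y}\alpha^i_y\big(\ell^i_y-\langle\psi^i_y,w\rangle\big).
$$

The prox-function is $d(\alpha)=\sum_{i,y}\alpha^i_y\log(n|\mathcal Y|\alpha^i_y)=\mathrm{KL}(\alpha\|\alpha_0)$, where $\alpha_0$ is uniform. Its maximum is $\bar d=\log|\mathcal Y|$. As in [4], set $\mu_1=R^2/\lambda$ with $R=\max_{i,y}\|\psi^i_y\|_2$.

Using one Lagrange multiplier for each example gives

$$
\alpha_\mu(w)^i_y\propto\exp\frac{\ell^i_y-\langle\psi^i_y,w\rangle}{\mu},\qquad
V(\beta,\gamma)^i_y\propto\beta^i_y\exp(-\gamma^i_y), \tag{4}
$$

where each block is normalized to mass $1/n$. The entropy is not differentiable where a coordinate vanishes. This does no harm, because Appendix A differentiates $d$ only at $\alpha_0$ and the points $\beta_k$, whose coordinates are positive.

### 3.1 Rates of Convergence

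In [4] the rate for M³Ns is deduced from the strong convexity of the entropy in the $L_1$ norm, that is, from Pinsker's inequality. We can bypass this. Appendix A uses $L$ and $\sigma$ only to show that, for $\alpha\in Q_2$, $\tau\in(0,1]$ and $\mu\ge\tau^2\mu_1$, the function

$$
(v,u)\mapsto\Lambda\big(v,(1-\tau)\alpha+\tau u\big)+\mu d(u)
$$

is convex. Here that can be checked directly. At a point with $u>0$, the second derivative in the direction $(p,q)$ is

$$
\lambda\|p\|_2^2+\sum_{i,y}\Big(\mu\frac{(q^i_y)^2}{u^i_y}-2\tau q^i_y\langle\psi^i_y,p\rangle\Big)
\;\ge\;\lambda\|p\|_2^2-\frac{\tau^2}{\mu}\sum_{i,y}u^i_y\langle\psi^i_y,p\rangle^2\;\ge\;0. \tag{5}
$$

The first inequality completes the square in each $q^i_y$. The second uses $\sum_{i,y}u^i_y=1$ and $\tau^2R^2/\mu\le\lambda$. Convexity extends to the boundary by continuity.

So Theorem 5 holds, and as in Section 2 it yields

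$$
J(w_k)-D(\alpha_k)\le\frac{6R^2\log|\mathcal Y|}{\lambda(k+1)(k+2)},\qquad
D(\alpha^*)-D(\alpha_k)\le\frac{6R^2\,\mathrm{KL}(\alpha^*\|\alpha_0)}{\lambda(k+1)(k+2)}.
$$

In particular, the duality gap is at most $\epsilon$ once $k\ge R\sqrt{6\log|\mathcal Y|/(\lambda\epsilon)}$.

## 4 Efficient Implementation by Clique Decomposition

The iterates are unchanged, so the implementation in [4] still applies. Its factorization property can be read off from one identity.

**Proposition 7.** For M³Ns, $\alpha_1=\beta_1$, and $\tilde\alpha_k=\beta_{k+1}$ for all $k\ge1$.

*Proof.* Let $r(w)^i_y=\ell^i_y-\langle\psi^i_y,w\rangle$. This map is affine, and $G(\alpha)=r(w(\alpha))$. The first claim follows from (4) because $\alpha_0$ is uniform. For the second, (4) shows that $\tilde\alpha_k$ is blockwise proportional to the exponential of

$$
\frac{r(w_k)}{\mu_k}+\frac{\tau_k\,r(\hat w_k)}{\mu_{k+1}}
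=\frac{(1-\tau_k)\,r(w_k)+\tau_k\,r(\hat w_k)}{\mu_{k+1}}
=\frac{r(w_{k+1})}{\mu_{k+1}}.\qquad∎
$$

Suppose that the losses and features are sums over the cliques of a graphical model. By (4), each block of $\beta_k$ then factorizes over those cliques. The vector $w(\alpha)=\lambda^{-1}\sum_{i,y}\alpha^i_y\psi^i_y$ depends only on the clique marginals of $\alpha$, and the marginals of $\hat\alpha_k$ and $\alpha_{k+1}$ are obtained by averaging. The updates therefore need one marginal inference per example and iteration. The two inferences listed in [4, Algorithm 2] compute the same marginals one iteration apart.

## 5 Discussion

Both proofs maintain the same invariant under the same hypotheses. The proof in [4] first eliminates the primal variable to form $D$. It must then establish the smoothness of $D$, and convert a Bregman remainder into a squared norm to pay for the descent lemma.

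We keep the primal variable. The descent lemma and the three-point estimate are then replaced by the observation that two convex functions are stationary at a point the algorithm has already computed. The source of the rate is also easy to see. A contraction by $\tau$ multiplies curvature by $\tau^2$, so joint convexity allows $\mu_{k+1}$ to be of order $\tau_k^2$. The update $\mu_{k+1}=(1-\tau_k)\mu_k$ is compatible with this when $\tau_k$ is about $2/k$.

Any $\mu_1>0$ for which the conclusion of Lemma 8 holds is admissible. For example, (5) remains valid with $R^2$ replaced by the average $\frac1n\sum_i\max_y\|\psi^i_y\|_2^2$. It would be interesting to know how much further the structure of the graphical model can lower this value.

## Appendix A: Proof of Theorem 5

The only quantitative step is the following lemma.

**Lemma 8 (Joint convexity).** Let $\alpha\in Q_2$, $\tau\in(0,1]$ and $\mu\ge\tau^2\mu_1$. Then

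$$
(v,u)\mapsto\Lambda\big(v,(1-\tau)\alpha+\tau u\big)+\mu d(u)
$$

is convex on $Q_1\times Q_2$.

*Proof.* Restrict the function to a segment with direction $(p,q)$, and add the curvature bounds for $f$, the bilinear term, $-g$ and $\mu d$. Since $\mu\sigma\ge\tau^2L$, the curvature is at least

$$
\rho\|p\|^2+2\tau\langle Ap,q\rangle-\tau^2L_g\|q\|^2+\mu\sigma\|q\|^2
\;\ge\;\rho\Big(\|p\|-\frac{\tau\|A\|}{\rho}\|q\|\Big)^2\;\ge\;0.\qquad∎
$$

**Proof of Theorem 5.** Put $\tau_0=1$ and $\beta_0=\alpha_0$, and take any $w_0\in Q_1$. The initialization is then steps 2–4 of Algorithm 1 with $k=0$, and the inequality in (3) holds for $k=0$ too. Let $t_0=0$ and $t_k=1/\mu_k$ for $k\ge1$, so that $t_k=(1-\tau_k)t_{k+1}$ for all $k\ge0$. On $Q_1\times Q_2$ define

$$
E_k(v,u)=t_k\big[\Lambda(v,\alpha_k)-\Lambda(w_k,u)\big]+d(u).
$$

For every $v$, the point $\beta_k$ minimizes $E_k(v,\cdot)$. For $k\ge1$ we have $\min E_k=t_k\big[D(\alpha_k)-J_{\mu_k}(w_k)\big]$. Since $E_0=d\ge0$, it suffices to show that $\min E_k$ never decreases.

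Fix $k\ge0$ and drop the index from $\tau,\beta,\hat\alpha,\hat w,\tilde\alpha$. Write $u_\tau=(1-\tau)\alpha_k+\tau u$. This contraction sends $\beta$ to $\hat\alpha$ and $\tilde\alpha$ to $\alpha_{k+1}$. Let $\pi$ be the function that $\tilde\alpha$ minimizes in step 3, and add it to the contracted $\Lambda$:

$$
\pi(u)=\Delta(u,\beta)-\tau t_{k+1}\langle G(\hat\alpha),u\rangle,\qquad
S(v,u)=t_{k+1}\Lambda(v,u_\tau)+\pi(u).
$$

By (2), $\nabla_uS(\hat w,\beta)=0$. We claim that for all $(v,u)\in Q_1\times Q_2$,

$$
\boxed{\;
\begin{aligned}
E_{k+1}(v,u)&\ \ge\ S(v,\tilde\alpha)+(E_k-S)(\hat w,u)\\
&\ \ge\ S(\hat w,\beta)+(E_k-S)(\hat w,\beta)\ =\ E_k(\hat w,\beta).
\end{aligned}\;}
$$

*The first inequality.* Because $\Lambda$ is concave in its second argument and convex in its first,

$$
\begin{aligned}
\Lambda(\hat w,u_\tau)&\ge(1-\tau)\Lambda(\hat w,\alpha_k)+\tau\Lambda(\hat w,u),\\
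\Lambda(w_{k+1},u)&\le(1-\tau)\Lambda(w_k,u)+\tau\Lambda(\hat w,u).
\end{aligned}
$$

Subtracting, multiplying by $t_{k+1}$ and rearranging gives

$$
E_{k+1}(v,u)\ge E_k(\hat w,u)+t_{k+1}\Lambda(v,\alpha_{k+1})-t_{k+1}\Lambda(\hat w,u_\tau).
$$

Now add $\pi(\tilde\alpha)-\pi(u)\le0$ to the right side.

*The second inequality.* Each summand is a convex function evaluated, in the second line, at a stationary point.

- The function $S$ is convex by Lemma 8 and (3), since it equals $t_{k+1}[\Lambda(v,u_\tau)+\mu_{k+1}d(u)]$ plus an affine function. It is also $t_{k+1}f(v)$ plus a function differentiable at $(\hat w,\beta)$, so a directional derivative there is the sum of a $v$-part and a $u$-part. The $v$-part is nonnegative because $\hat w$ minimizes $\Lambda(\cdot,\hat\alpha)$, and the $u$-part is zero. Hence $(\hat w,\beta)$ minimizes $S$.

- The function $(E_k-S)(\hat w,\cdot)$ is convex because $d$ cancels, leaving $t_kg(u)+t_{k+1}g(u_\tau)$ plus an affine function. At $\beta$ it has the same gradient as $E_k(\hat w,\cdot)$, for which $\beta$ is stationary. Hence $\beta$ minimizes it.

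This proves the claim. Therefore $\min E_{k+1}\ge\min E_k$ for all $k\ge0$, and Theorem 5 follows. ∎
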